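\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp time--sample trade-offs for clustering in small dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much computation is needed to cluster $n$ observations from a Gaussian mixture in $\mathbb R^d$ with $K\gg d$ random centers of norm about $\Delta$. Earlier work locates the boundary of the computationally hard phase. We show that, throughout this phase, the difficulty is governed by the single quantity
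\[
D_*=\inf_{q\geq3}\Big[\frac{K}{d^{q/2}}\vee\frac{K^2d^{q/2}}{n\Delta^{2q}}\Big]^{2/(q-2)} .
\]
Polynomials of degree $o(D_*)$ do no better than a random guess, with no logarithmic loss. Conversely, when $K$ is polynomial in $d$, an algorithm running in time $\exp((1\vee D_*)\,\mathrm{polylog}\,n)$ recovers the partition exactly, down to the statistical threshold. The resulting sample complexity is a discontinuous function of the time budget, and exhaustive search is optimal in the low-degree sense below the spectral threshold. The lower bound still holds when the small-order moment tensors of the centers are revealed, so it also applies to overcomplete tensor decomposition. Its proof inverts a change of variables between formal power series and counts nested families of small cuts in a graph. The algorithm uses Kikuchi matrices built from truncated observations.
\end{abstract}

\section{Introduction}

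When a mixture has many more groups than dimensions, there is a wide range of parameters in which the groups can be recovered, but no efficient procedure is believed to do so. This paper measures how hard the problem is at each point of that range, for random centers.

\subsection{Gaussian mixtures with many groups}

Consider $n$ observations in $\mathbb R^d$, each equal to one of $K$ centers plus a standard Gaussian noise. The centers are at mutual distance of order $\Delta$, and the groups have comparable sizes. With unlimited computation, the partition can be partially recovered once $\Delta^2$ exceeds a constant multiple of $\log K\vee\sqrt{dK\log(K)/n}$~\cite{EGV24}. At a polylogarithmic separation, about $dK$ observations are therefore enough. The polynomial-time algorithm of Liu and Li~\cite{LL22} works at such a separation, but its sample size is a large power of $dK$.

\subsection{Low-degree lower bounds and running times}

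\paragraph{Low-degree polynomials.} Let $x$ be the indicator that the first two observations are in the same group. Following Schramm and Wein~\cite{SW22}, the power of polynomials $f$ of degree at most $D$ in the data $Y$ is measured by
\[
\Corr_{\leq D}:=\sup\big\{\E[xf(Y)]:\ \deg f\leq D,\ \E[f(Y)^2]\leq1\big\}.
\]
Constants achieve $\E[x]$. Degree $D$ is used as a proxy for running time $e^{D}$, up to logarithmic factors in the exponent~\cite{Hop18,DKWB24}. This correspondence is a heuristic, and it has counterexamples~\cite{Mao26}. All our hardness statements are theorems about $\Corr_{\leq D}$.

\paragraph{The boundary of the hard phase.} Even, Giraud and Verzelen~\cite{EGV25} proved that logarithmic degrees fail when $\Delta^2$ is below both $\sqrt d$ and the spectral threshold $\sqrt{dK^2/n}$, up to logarithmic factors. Carpentier and Verzelen then showed that hardness extends above the spectral threshold. They first used orthogonal centers~\cite{CV26a}, and then, for $K\asymp d^m$, Bernoulli mixtures built from BCH codes whose moments of order at most $2m+1$ carry no information~\cite{CV26b}. For Gaussian centers and $K>d$, they identified in~\cite{CV26c} the boundary
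\begin{equation}\label{eq:comp}
\Delta^2_{\mathrm{comp}}=\sqrt d\,\big(1\wedge K^2/n\big)^{1/q_0},\qquad q_0=\lceil 2\log K/\log d\rceil ,
\end{equation}
up to subpolynomial factors, when $2\log K/\log d$ is not an integer.

\paragraph{Inside the hard phase.} These results do not tell a mildly superpolynomial problem from an exponentially hard one. For instance, the lower bound of~\cite{CV26c} applies only to degrees at most $(d/\Delta^4)^{1/800}$. Two questions remain.
\begin{itemize}
\item \emph{Given $n$, $d$, $K$ and $\Delta$, how much time does clustering take?}
\item \emph{How many observations are saved by allowing a running time $\exp(d^\delta)$?}
\end{itemize}

\subsection{Our contribution}

We answer both questions for Gaussian centers, with or without the random signs used in~\cite{CV26a,CV26b}. Theorem~\ref{thm:lower} shows that polynomials of degree $o(D_*)$ fail. Theorem~\ref{thm:upper} gives an algorithm with running time $\exp((1\vee D_*)\,\mathrm{polylog}\,n)$.

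The formula for $D_*$ says that, in time $e^D$, the moment tensor of order $q$ can be used when
\begin{equation}\label{eq:two}
K\lesssim d^{q/2}D^{q/2-1}\qquad\text{and}\qquad n\gtrsim K^2D\Big(\frac{d}{D\Delta^4}\Big)^{q/2}.
\end{equation}
The first condition lets one separate a center from the other centers. The second lets one separate it from the sampling noise. More time thus helps in two ways: it reduces the sample size needed at a given order, and it makes a smaller order usable. The lower bound shows that combining several orders brings nothing more. The boundary~\eqref{eq:comp} corresponds to $D\approx1$.

\paragraph{Lower bound.} We project $f$ on Hermite polynomials of the latent variables. Moments of small order are tested against a center, and moments of large order against the noise of an observation. This choice appears in~\cite{CV26c}, in the spirit of~\cite{Wei23,SW25}. There, the resulting linear system is shown to be diagonally dominant, at the cost of powers of $D$. We restrict the test polynomials to distinct labels. The whole system then becomes one change of variables between formal power series, which we invert exactly. The coefficients of the inverse are controlled by nested families of small cuts in a graph, and the key point is that there are only exponentially many such families.

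\paragraph{Upper bound.} We use Kikuchi matrices~\cite{WEM19}, acting on symmetric tensors as in~\cite{Has20}. Pairing real coordinates into complex ones makes the relevant matrix moment generating functions scalar. This describes the top of the spectrum in the presence of all $K$ centers. A truncation of each observation then gives the dependence on $n$ in~\eqref{eq:two}.

\subsection{Other related works}

Subexponential trade-offs are known for tensor PCA~\cite{RRS17,WEM19,KX25} and sparse PCA~\cite{DKWB24}, where a single vector is planted. The closest algorithmic result is the recent preprint~\cite{TD26}. It decomposes a tensor of order $q$ with $K\ll d^{q/2}\ell^{q/2-1}$ independent Rademacher components in time $d^{\tilde O(\ell)}$. The algorithmic side of the first condition in~\eqref{eq:two} is therefore due to that work. We give a self-contained analysis because we only observe a sample from the mixture. We also borrow three standard devices: squaring along one mode for odd orders~\cite{HSS15}, rounding by Gaussian contractions~\cite{BKS15,MSS16}, and exhaustive search over small subsets~\cite{DKWB24}.

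\subsection{Organization of the manuscript}

The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds from a few lemmas, whose proofs are in the appendix.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $(n)_r=n(n-1)\cdots(n-r+1)$. The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for operators. The order $\preceq$ is the semidefinite order. The Hermite tensors are defined by $e^{\ip uy-\|y\|^2/2}=\sum_s\ip{\He_s(u)}{y^{\otimes s}}/s!$. The letter $g$ denotes a standard Gaussian vector of $\mathbb R^d$. Constants $c,C$ may change from line to line.

\section{Model and main results}\label{sec:main}

Let $d\geq2$ and $\tau=\Delta^2/d$. Draw independently $g_1,\ldots,g_K,\xi_1,\ldots,\xi_n\sim\mathcal N(0,I_d)$ and uniform labels $k_1,\ldots,k_n\in[K]$. We observe
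\[
Y_i=z_i\theta_{k_i}+\xi_i,\qquad \theta_k=\sqrt\tau\,g_k .
\]
In the \emph{plain model}, $z_i=1$ and we set $\cO=\{1,2,3,\ldots\}$. In the \emph{symmetric model}, the $z_i$ are independent uniform signs, there are $2K$ groups, and $\cO=\{2,4,6,\ldots\}$. The elements of $\cO$ are called \emph{orders}. In both models, $x=\one\{k_1=k_2,\,z_1=z_2\}$. Define
\begin{equation}\label{eq:Dstar}
D_*:=\inf_{q\in\cO,\ q\geq3}\Big[\frac{K}{d^{q/2}}\vee\frac{K^2d^{q/2}}{n\Delta^{2q}}\Big]^{2/(q-2)} .
\end{equation}
Letting $q\to\infty$ shows that $D_*\leq d^{-1}\vee(d/\Delta^4)$.

\begin{theorem}\label{thm:lower}
There are numerical constants $\varepsilon_0,C>0$ such that the following holds in both models. If $\varepsilon\leq\varepsilon_0$, $\Delta\geq1$, $n\geq K\geq d/\varepsilon$ and $1\leq D\leq\varepsilon D_*$, then
\[
\Corr_{\leq D}\leq\big(1+C\varepsilon^{1/6}\big)\,\E[x].
\]
\end{theorem}

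\begin{theorem}\label{thm:upper}
Fix $m\geq1$. There are a constant $C=C(m)$ and a randomized algorithm, with input $(Y,K,\Delta)$, such that the following holds in both models. Assume that $d\leq K\leq d^m$, $n\geq CK\log n$ and
\begin{equation}\label{eq:stat}
\Delta^2\geq C\Big(\log n\vee\sqrt{dK\log(n)/n}\Big).
\end{equation}
Then the algorithm uses at most $\exp\big((1\vee D_*)\log^Cn\big)$ arithmetic operations, and it outputs the exact partition with probability tending to $1$ as $d\to\infty$.
\end{theorem}

Condition~\eqref{eq:stat} is the statistical threshold, with $\log n$ in place of $\log K$ because recovery is exact. The two theorems therefore match across the hard phase, up to logarithmic factors in the exponent. We draw two consequences.

\paragraph{The spectral threshold.} If $\Delta^2\leq\sqrt d\wedge\sqrt{dK^2/n}$, every term of~\eqref{eq:Dstar} is at least $d/\Delta^4$, so $D_*=d/\Delta^4$. This is the exponent of the search which guesses about $d/\Delta^4$ observations from one group. Thus the spectral threshold keeps a meaning when $K\gg d$: below it, polynomials do not improve on exhaustive search.

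\paragraph{Sample complexity under a time budget.} Let $K=d^\kappa$ with $\kappa>1$ fixed, let $\Delta$ be polylogarithmic and satisfy~\eqref{eq:stat}, and fix $\delta\in(0,1)$. Set
\[
n_\delta=K^2d^{\,\delta+(1-\delta)q_\delta/2},\qquad q_\delta=\min\Big\{q\in\cO:\ q\geq\frac{2(\kappa+\delta)}{1+\delta}\Big\}.
\]
With $n_\delta$ observations, $D_*\leq d^\delta$ and time $\exp(d^{\delta+o(1)})$ suffices. With polynomially fewer observations, $D_*$ is polynomially larger than $d^\delta$. The exponent of $n_\delta$ is piecewise linear in $\delta$, and it jumps whenever $q_\delta$ does. As $\delta\to1$, it tends to that of $dK^2$. The last factor $K$, down to the statistical limit $dK$, requires degree $d^{1-o(1)}$.

\section{Discussion}\label{sec:disc}

\paragraph{Overcomplete tensor decomposition.} Proposition~\ref{prop:lower} below lets the polynomial use the exact tensors $\sum_kg_k^{\otimes s}$ of order $s\leq p$. Take $n=K$ there, with $\Delta^2$ a large multiple of $\log K$. Anyone who can decompose the tensor of order $p$ can then compute $x$ with high probability. Yet polynomials of degree $D\leq cd/\log^2K$ cannot, as soon as $K\geq C^pd^{p/2}D^{p/2-1}$. For Gaussian components, this lower bound matches the trade-off between rank and time of~\cite{TD26}, and it makes the dependence on the degree in~\cite{Wei23} sharp.

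\paragraph{Random centers and designs.} For the BCH centers of~\cite{CV26b}, the tensors of order at most $2m+1$ are uninformative whatever the running time. For random centers, small orders become usable as the time budget grows. This suggests that designs may be harder than random centers in subexponential time. The worst-case trade-off would then depend on the minimal size of Gaussian designs, a question raised in~\cite{CV26b}. We leave this open, as well as the case $K\lesssim d$ and the logarithmic factors in Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Let $2\leq p<q$ be consecutive orders, $n\geq K$ and $1\leq D\leq d$. Assume that
\begin{equation}\label{eq:cond}
\frac{\Delta^4D}{d}\leq\rho^2,\qquad \frac{(dD)^{p/2}}{KD}\leq\rho^p,\qquad \frac{n}{K^2D}\Big(\frac{\Delta^4D}{d}\Big)^{q/2}\leq\rho^q,
\end{equation}
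where $\rho$ is at most a small numerical constant. Let $f$ be a polynomial in $Y$ and in the tensors $\sum_kg_k^{\otimes s}$ of order $s\leq p$. Suppose that $\E[f^2]\leq1$ and that $f$ has degree at most $D$, an entry of a tensor of order $s$ counting for $s$. Then
\[
\big|\E[f\mid x=1]-\E[f\mid k_1\neq k_2]\big|\leq C\rho .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $D_*>1$, we have $D_*\leq d/\Delta^4\leq d$. So the first quantity in~\eqref{eq:cond} is at most $\varepsilon$. Let $q\geq3$ be the smallest order with $K<d^{q/2}D_*^{q/2-1}$, and let $p$ be the preceding order. By~\eqref{eq:Dstar}, $K^2d^{q/2}/(n\Delta^{2q})\geq D_*^{q/2-1}$, so the third quantity is at most $\varepsilon^{q/2-1}$. The second one is at most $\varepsilon^{p/2-1}$ if $p\geq3$, by minimality of $q$, and it equals $d/K\leq\varepsilon$ if $p=2$. Hence~\eqref{eq:cond} holds with $\rho=\varepsilon^{1/6}$. We conclude with $\E[xf]=\E[x]\,\E[f\mid x=1]$ and $|\E[f\mid k_1\neq k_2]|\leq(1-1/K)^{-1/2}$.
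\end{proof}

We now prove Proposition~\ref{prop:lower}. Note that~\eqref{eq:cond} implies $K\geq d/\rho^2$. We call an order $s$ \emph{low} if $s\leq p$, and \emph{high} otherwise.

\subsection{Generating series}

Average $f$ over the permutations of the rows $3,\ldots,n$ and, in the symmetric model, over their sign changes. This preserves both conditional expectations and does not increase $\E[f^2]$. So we assume that $f$ has these symmetries.

Put $t(u)=(\He_s(u)/s!)_{s\in\cO}$ and $T=\sum_kt(g_k)$. Then $f$ is a polynomial in $Y$ and in the low components of $T$. Let $\bar f(u_1,\ldots,u_n,T)=\E_\xi f(\sqrt\tau u+\xi,T)$, to be evaluated at $u_i=z_ig_{k_i}$. For an arbitrary sequence $T$ of symmetric tensors, define a linear form on polynomials $\varphi$ of $\mathbb R^d$ by
\[
\cL_T\varphi=\E\varphi(g)+\frac1K\sum_{s\in\cO}\ip{T_s}{\E\nabla^s\varphi(g)} .
\]
In the symmetric model we apply it only to even polynomials. At the true value of $T$, the Hermite expansion gives $\cL_T\varphi=K^{-1}\sum_k\varphi(g_k)$.

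Let $F(u_1,u_2,T)$ be obtained from $\bar f$ by applying $\cL_T$ in each of $u_3,\ldots,u_n$. At the true arguments, $F$ is the conditional expectation of $f$ given the centers and $(k_i,z_i)_{i\leq2}$. It has degree at most $D$ when $T_s$ has weight $s$.

Introduce formal variables $y_1,y_2\in\mathbb R^d$ and $h=(h_s)_{s\in\cO}$, where $h_s$ is a symmetric tensor of order and weight $s$. For a formal power series $Q(y_1,y_2,h)$, set $\Lambda(Q)=[Q(\partial_{u_1},\partial_{u_2},\partial_T)F](0)$. By Taylor's formula,
\begin{equation}\label{eq:Lambda}
F(u_1,u_2,T)=\Lambda\big(e^{\ip{u_1}{y_1}+\ip{u_2}{y_2}+\ip Th}\big).
\end{equation}
The form $\Lambda$ vanishes on monomials of weight larger than $D$. Expectations of series are taken coefficientwise, so no question of convergence arises.

We identify a sequence $(h_s)$ with the series $h(y)=\sum_s\ip{h_s}{y^{\otimes s}}/s!$, and we write $\tilde h(u)=\ip{t(u)}h$. Define
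\[
Z=\E e^{\tilde h(g)},\qquad W(y)=\log\frac{\E e^{\tilde h(g+y)}}{Z},\qquad \chi(y)=\frac{\E\big[(\tilde h(g+y)-\tilde h(g))\,e^{\tilde h(g)}\big]}{Z}.
\]
Shifting the Gaussian measure gives $M(y):=Z^{-1}\E e^{\ip gy+\tilde h(g)}=e^{\|y\|^2/2+W(y)}$. In the symmetric model, these series are even in $y$. Finally, let $\Lambda'(Q)=\Lambda\big(Z^KM(y_1)M(y_2)\,Q\big)$. Since $e^{\ip Th}=\prod_ke^{\tilde h(g_k)}$, Equation~\eqref{eq:Lambda} yields
\begin{equation}\label{eq:R}
\E[f\mid k_1\neq k_2]=\Lambda'(1),\qquad \E[f\mid x=1]=\Lambda'(R),\qquad R:=\frac{M(y_1+y_2)}{M(y_1)M(y_2)} .
\end{equation}

\subsection{Coordinates in which $\Lambda'$ is controlled}

Define the tensor-valued series $\phi_s$ and the numbers $w_s$ by
\begin{align*}
\phi_s&=(e^W)_s=Z^{-1}\E\big[\He_s(g)e^{\tilde h(g)}\big], & w_s&=1/K, &&\text{for $s$ low},\\
\phi_s&=\chi_s=Z^{-1}\E\big[\nabla^s\tilde h(g)\,e^{\tilde h(g)}\big], & w_s&=n\tau^s/K^2, &&\text{for $s$ high}.
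\end{align*}
A \emph{type} is a tuple $\omega=(a_1,a_2;s_1,\ldots,s_r)$ with $a_1,a_2,r\geq0$ and $s_j\in\cO$. We write
\[
S=a_1+a_2+\sum_js_j,\qquad \omega!=a_1!\,a_2!\prod_js_j!,\qquad \phi^\omega=y_1^{\otimes a_1}\otimes y_2^{\otimes a_2}\otimes\phi_{s_1}\otimes\cdots\otimes\phi_{s_r}.
\]
All monomials of $\phi_s$ have weight at least $s$. Hence $\Lambda'(\phi^\omega)=0$ when $S>D$.

\begin{lemma}\label{lem:bessel}
If $S\leq D$, then $\|\Lambda'(\phi^\omega)\|^2\leq16\cdot8^r\,r!\,\omega!\,\tau^{a_1+a_2}\prod_jw_{s_j}$.
\end{lemma}

\begin{proof}
Suppose that $r_1$ of the $s_j$ are low and $r_2$ are high. Choose increasing indices $c_j\in[K]$ for the low $s_j$, and increasing indices $i_j\in\{3,\ldots,n\}$ for the high $s_j$. Let $\mathcal D$ be the event that $k_1$, $k_2$, the $k_{i_j}$ and the $c_j$ are all distinct. As $r+2\leq K/2$, we have $\Pp[\mathcal D]\geq2^{-r-2}$. Consider the random tensor
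\[
U=\one_{\mathcal D}\ \He_{a_1}(\xi_1)\otimes\He_{a_2}(\xi_2)\otimes\bigotimes_{s_j\text{ low}}\He_{s_j}(g_{c_j})\otimes\bigotimes_{s_j\text{ high}}\He_{s_j}(\xi_{i_j}),
\]
with the factors ordered as in $\omega$.

We compute $\E[fU]$. Gaussian integration by parts replaces $\He_s(\xi_i)$ by $\tau^{-s/2}\nabla^s_{u_i}$, acting on $\bar f$. Averaging over each of the other rows applies $\cL_T$ to it. To express the result through $F$, differentiate in $T$ along $t(v)$ and then apply $\nabla_v^s$, with $s$ high. This operation maps the affine function $T\mapsto\cL_T\varphi$ to $\nabla^s\varphi(v)/K$. It does not see the direct dependence of $\bar f$ on $T$, since $\nabla^st(v)$ has no low component. By symmetry of $\bar f$,
\[
\cL_T^{\otimes(n-2-r_2)}\Big[\prod_{s_j\text{ high}}\nabla^{s_j}_{u_{i_j}}\bar f\Big]=\frac{K^{r_2}}{(n-2)_{r_2}}\,\Lambda\Big(e^{\ip{u_1}{y_1}+\ip{u_2}{y_2}+\ip Th}\bigotimes_{s_j\text{ high}}\nabla^{s_j}\tilde h(u_{i_j})\Big).
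\]
On $\mathcal D$, the $r+2$ factors of $U$ involve distinct centers, so the expectation over the centers factorizes. With $S_2=a_1+a_2+\sum_{s_j\text{ high}}s_j$, we get
\[
\E[fU]=\Pp[\mathcal D]\ \tau^{-S_2/2}\ \frac{K^{r_2}}{(n-2)_{r_2}}\ \Lambda'(\phi^\omega).
\]
This does not depend on the choice of the indices. Different choices give orthogonal tensors $U$, and $\E\ip AU^2\leq\omega!\|A\|^2$ for every tensor $A$. Bessel's inequality, with $A=\E[fU]$, gives $\binom K{r_1}\binom{n-2}{r_2}\|\E[fU]\|^2\leq\omega!$. The lemma follows from $(K)_{r_1}\geq(K/2)^{r_1}$ and $r_1!\,r_2!\leq r!$.
\end{proof}

It remains to expand $R$ in these coordinates. The next lemma, proved in Appendix~\ref{app:expansion}, is the main step.

\begin{lemma}\label{lem:expansion}
There are tensors $\Gamma_\omega$ such that $R=1+\sum_{\omega:\,S\geq2}\ip{\Gamma_\omega}{\phi^\omega}/(r!\,\omega!)$ and
\[
\|\Gamma_\omega\|^2\leq4^{S+(p+3)r}\,\big(S(d+S)\big)^{S/2}\prod_{s_j\text{ low}}S^{\,p-s_j}.
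\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $2\leq S\leq D$ and $e_\omega=\|\Gamma_\omega\|\,\|\Lambda'(\phi^\omega)\|/(r!\,\omega!)$. We combine the two lemmas with $1/r!\leq e^SS^{-r}$ and $S\leq\sqrt{Sd}$. This gives
\[
e_\omega^2\leq C^{S+pr}\Big(\frac{\Delta^4S}{d}\Big)^{(a_1+a_2)/2}\prod_{s_j\text{ low}}\frac{(dS)^{p/2}}{KS}\ \prod_{s_j\text{ high}}\frac{n}{K^2S}\Big(\frac{\Delta^4S}{d}\Big)^{s_j/2}.
\]
The three quantities in~\eqref{eq:cond} are nondecreasing in $D$, so~\eqref{eq:cond} holds with $S$ in place of $D$. Therefore $e_\omega^2\leq C^{S+pr}\rho^{S'}$, where $S'=a_1+a_2+\sum_j(s_j\vee p)\geq S\vee pr$. For small $\rho$, this is at most $(C^2\rho)^S$. There are at most $2^{S+1}$ types for each $S$. Hence $|\Lambda'(R)-\Lambda'(1)|\leq\sum_\omega e_\omega\leq C\rho$, and we conclude with~\eqref{eq:R}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

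Write $L=\log n$. From now on, constants may depend on $m$, and ``whp'' means with probability tending to $1$ as $d\to\infty$.

With a fresh standard Gaussian matrix $\xi'$, the matrices $(Y\pm\xi')/\sqrt2$ follow the model with parameter $\Delta/\sqrt2$ and have independent noises. This change of $\Delta$ multiplies $D_*$ by at most $64$. We may thus assume that we observe two copies $Y$ and $Y'$, with the same centers, labels and signs and with independent noises.

Set $D_0=2(1\vee D_*)$ and $\ell=\lceil D_0L^{2C_0}\rceil$, where $C_0$ is a large constant. The exponents in the factors $L^C$ below do not depend on $C_0$.

\subsection{Exhaustive search when $d\leq\ell\Delta^4L^4$}

Let $s=\lceil C_1dL/\Delta^4\rceil$ with $C_1$ large. If the constant of Theorem~\ref{thm:upper} is large enough, then whp every group has at least $s$ members, and $|\ip{\theta_k}{\theta_{k'}}-\Delta^2\one\{k=k'\}|\leq\Delta^2/100$ for all $k,k'$.

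For a set $I$ of $s$ observations, write their average as $Y_I=\theta_I+\xi_I$. Gaussian and $\chi^2$ tail bounds show that whp, for all the at most $n^s$ sets $I$ and all $k$,
\[
|\ip{\theta_k}{\xi_I}|\leq C\Delta\sqrt L,\qquad \big|\|\xi_I\|^2-d/s\big|\leq C\big(\sqrt{dL/s}+L\big).
\]
Both bounds are at most $\Delta^2/300$. Accept $I$ if $\|Y_I\|^2-d/s\geq0.9\Delta^2$. Every $I$ inside a group is accepted. Conversely, an accepted $I$ has $\|\theta_I\|^2\geq0.89\Delta^2$, so a fraction at least $0.88$ of $I$ lies in one group. Then $\ip{Y_I}{z_i\theta_{k_i}}$ exceeds $0.7\Delta^2$ for $i$ in that group, and is below $0.2\Delta^2$ otherwise.

The algorithm takes the first accepted $I$ among the remaining observations. It outputs and removes the set $\{i:\ip{Y_I}{Y'_i}\geq\Delta^2/2\}$, and repeats. Compare it with the ideal procedure which removes the majority group of $I$ instead. The at most $2K$ sets chosen by the latter are independent of the noise $\xi'$ of $Y'$. So whp they all satisfy $|\ip{Y_I}{\xi'_i}|\leq C\sqrt{L(\Delta^2+d/s)}\leq0.1\Delta^2$ for all $i$. The two procedures then coincide. The running time is $n^{O(s)}\leq\exp(C\ell L^6)$.

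\subsection{The Kikuchi matrix when $d>\ell\Delta^4L^4$}

Let $q\geq3$ be the smallest order with $K\leq d^{q/2}D_0^{q/2-1}$. It is bounded in terms of $m$. Put $t=\lfloor q/2\rfloor$. We claim that
\begin{equation}\label{eq:par}
\frac{K\ell}{(d\ell)^{q/2}}\leq L^{-C_0},\qquad \frac{K^2\ell}{n}\Big(\frac{d}{\ell\Delta^4}\Big)^{q/2}\leq L^{-C_0},\qquad \Delta^{2t}\ell\leq K .
\end{equation}
Indeed, by~\eqref{eq:Dstar}, some order $q'\geq q$ satisfies $(K^2D_0/n)(d/(D_0\Delta^4))^{q'/2}\leq1$. So does $q$, because $d\geq D_0\Delta^4$. Replacing $D_0$ by $\ell$ gives the first two bounds. For the third, use the minimality of $q$ and $K\geq d$. If $q$ is odd, then $K\geq d^t\geq\Delta^{2t}\ell$. If $q$ is even, then $t\geq2$ and $K\geq d^{t-1}\geq d^{t/2}\geq\Delta^{2t}\ell$.

\paragraph{Blocks.} Let $b=t$ if $q$ is even and $b=2t$ if $q$ is odd, so that $b\geq2\vee(q/2)$. Put $d'=\lfloor d/(2b+1)\rfloor$ and $\alpha=\ell/d'$. Note that $\alpha\Delta^4\leq CL^{-4}$. Select $b$ disjoint blocks of $2d'$ coordinates, each identified with $\mathbb C^{d'}$, and a set $J$ of $d'$ further coordinates. Let $Y_{i,c}$ and $\theta_{k,c}$ be the restrictions to the block $c$, and let $v_{k,c}=\theta_{k,c}/\|\theta_{k,c}\|$.

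Set $\sigma=2\tau d'\asymp\Delta^2$. Whp, all the $\|\theta_{k,c}\|^2$ are $(1+o(1))\sigma$, and each label $k$ occurs $n_k=(1+o(1))n/K$ times, because $n\geq K^2\ell$. We condition on these norms, on the labels and on the signs. The $v_{k,c}$ remain independent and uniform on the complex sphere. Whp, $\max_{k\neq k'}|\ip{v_{k,1}}{v_{k',1}}|=o(1)$.

\paragraph{Occupation numbers.} Let $\cS$ be the space of symmetric tensors in $(\mathbb C^{d'})^{\otimes\ell}$. For $y\neq0$, let $N_y$ be the operator on $\cS$ which sums, over the $\ell$ slots, the projector on $\mathbb Cy$. Its eigenvalues are $0,\ldots,\ell$. We work on $\cS^{\otimes b}$, whose factors we call \emph{registers}. Write $N_{k,c}$ for $N_{v_{k,c}}$ acting on the register $c$. The following lemmas are proved in Appendices~\ref{app:kikuchi} and~\ref{app:round}.

\begin{lemma}\label{lem:sample}
One can compute from $Y$, in time $e^{C\ell L}$, a Hermitian operator $\widehat H$ such that whp $\|\widehat H-H\|=o(1)$, where
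\[
H=\sum_{k}\lambda_k\prod_{c\leq b}\frac{N_{k,c}}\ell .
\]
The weights $\lambda_k=1+o(1)$ depend only on the $n_k$ and the $\|\theta_{k,c}\|$.
\end{lemma}

For $\delta\in(0,1)$, define $Q_{k,\delta}=\one\{\sum_cN_{k,c}>\delta b\ell\}$ and $H_\delta=\sum_k\lambda_kQ_{k,\delta}\prod_c(N_{k,c}/\ell)$. Let $\overline{\mathrm{tr}}$ be the trace divided by the dimension.

\begin{lemma}\label{lem:structure}
For each fixed $\delta\in(0,1)$, whp $\|H-\overline{\mathrm{tr}}(H)I-H_\delta\|\leq\delta+o(1)$.
\end{lemma}

\begin{lemma}\label{lem:round}
Let $0<\epsilon\leq1/8$. Let $v\in\mathbb C^{d'}$ and $\psi\in\cS$ be unit vectors with $\ip{\psi}{\one\{N_v\geq(1-\epsilon)\ell\}\psi}\geq(2/3)^{\epsilon\ell}$. Contract $\ell-1$ slots of $\psi$ with independent standard complex Gaussian vectors, and call the result $a$. Then $|\ip va|^2>(1-8\epsilon)\|a\|^2$ with probability at least $6^{-\ell}/4$.
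\end{lemma}

\subsection{Recovering the centers}

Let $H^\circ=\widehat H-\overline{\mathrm{tr}}(\widehat H)I$, $\gamma=2^{-24}$ and $\eta=\gamma/(200b^3)$. By Lemmas~\ref{lem:sample} and~\ref{lem:structure}, whp
\begin{equation}\label{eq:approx}
\|H^\circ-H_\delta\|\leq\delta+o(1)\qquad\text{for }\delta\in\{\eta,\ 1-\gamma/(2b),\ 1-5\eta\}.
\end{equation}

\paragraph{Testing a candidate.} For unit vectors $\mathbf u=(u_1,\ldots,u_b)$, put
\[
\Psi_{\mathbf u}=\bigotimes_cu_c^{\otimes\ell},\qquad \cE(\mathbf u)=\ip{\Psi_{\mathbf u}}{H^\circ\Psi_{\mathbf u}},\qquad \mathrm{err}_k(\mathbf u)=\sum_c\big(1-|\ip{u_c}{v_{k,c}}|^2\big).
\]
For each $k$, the joint spectral measure of $(N_{k,c})_c$ in $\Psi_{\mathbf u}$ is that of independent binomial variables, with parameters $\ell$ and $|\ip{u_c}{v_{k,c}}|^2$. Hoeffding's inequality and~\eqref{eq:approx} give two facts.
\begin{itemize}
\item[(i)] If $\mathrm{err}_k(\mathbf u)\leq1/2$, then $\cE(\mathbf u)\geq1-\mathrm{err}_k(\mathbf u)-2\eta$. To see this, take $\delta=\eta$ and keep only the term $k$ of $H_\delta$.
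\item[(ii)] If $\mathrm{err}_k(\mathbf u)>\gamma$ for all $k$, then $\cE(\mathbf u)\leq1-\gamma/(2b)+o(1)$. Indeed, for $\delta=1-\gamma/(2b)$, each $Q_{k,\delta}$ has mean at most $e^{-c\ell}$ in $\Psi_{\mathbf u}$.
\end{itemize}
We \emph{accept} $\mathbf u$ if $\cE(\mathbf u)\geq1-\gamma/(3b)$. By (ii), an accepted $\mathbf u$ has $\mathrm{err}_k(\mathbf u)\leq\gamma$ for some $k$, and we say that it \emph{finds} $k$. Two accepted tuples find the same $k$ if and only if $|\ip{u_1}{u'_1}|>1/2$.

\paragraph{Finding a new center.} Suppose that a list $\mathcal U$ of accepted tuples finds some of the indices, each once, but not all of them. Let $\Pi_{\mathbf u}=\one\{N_{u_1}\geq\ell/2\}$, acting on the first register. Compute a top unit eigenvector $\Psi$ of
\[
H^{\mathcal U}=H^\circ-4\sum_{\mathbf u\in\mathcal U}\Pi_{\mathbf u}.
\]
If $k$ is not found, each $\Pi_{\mathbf u}$ has mean at most $e^{-c\ell}$ in $\bigotimes_cv_{k,c}^{\otimes\ell}$. By (i), the top eigenvalue is thus at least $1-3\eta$.

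Let $Q_k=Q_{k,1-5\eta}$. For every $c$, we have $Q_k\preceq\one\{N_{k,c}\geq(1-5b\eta)\ell\}$. Suppose that $\mathbf u$ finds $k$. Expand $\one\{N_{k,1}\geq3\ell/4\}$ and $I-\Pi_{\mathbf u}$ over subsets of slots. Their product has at most $4^\ell$ terms. In each term, at least $\ell/4$ slots carry the factor $v_{k,1}v_{k,1}^*(I-u_1u_1^*)$, whose norm is at most $\sqrt\gamma$. So $\|Q_k(I-\Pi_{\mathbf u})\|\leq4^\ell\gamma^{\ell/8}=2^{-\ell}$, which implies $Q_k\preceq2\Pi_{\mathbf u}+2\cdot4^{-\ell}I$. With~\eqref{eq:approx}, this gives
\[
H^{\mathcal U}\preceq(1-4\eta)I+2\sum_{k\text{ not found}}Q_k .
\]
Hence $\ip{\Psi}{Q_k\Psi}\geq\eta/(2K)$ for some $k$ which is not found.

For each $c$, the partial trace of $\Psi\Psi^*$ onto the register $c$ is a convex combination of the projectors on an eigenbasis. One of these eigenvectors satisfies the assumption of Lemma~\ref{lem:round} with $v=v_{k,c}$ and $\epsilon=5b\eta$. Apply the contraction $7^\ell$ times to each eigenvector and normalize, which gives one list for each register. With probability $1-o(1/K)$, some tuple from these lists has $\mathrm{err}_k\leq40b^2\eta$. By (i), it is accepted. We search all the tuples and add to $\mathcal U$ an accepted one which finds a new index. After $K$ rounds, and in time $e^{C\ell L}$, all the indices are found.

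\paragraph{Clustering.} Put $i$ and $i'$ in the same group when
\[
\max_{\mathbf u\in\mathcal U}|\ip{u_1}{Y'_{i,1}-Y'_{i',1}}|\leq\sqrt\sigma/2 .
\]
Without noise, this maximum is $0$ within a group and at least $0.9\sqrt\sigma$ across groups. The noise of $Y'$ is independent of $\mathcal U$, so whp it contributes at most $C\sqrt L\leq0.1\sqrt\sigma$ for all pairs. The partition is recovered exactly. \qed

\appendix

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\paragraph{Diagrams.} A power series in $h$ is determined by its mixed derivatives at $0$ in directions of the form
\[
h^{(j)}(y)=\prod_{l\leq s_j}\ip{e_{jl}}y,\qquad j\in[r].
\]
Draw $h^{(j)}$ as a vertex with $s_j$ \emph{legs}, which carry the vectors $e_{jl}$. A \emph{diagram} is a partial matching of the legs, with no pair inside a vertex. Its value is the product of $\ip e{e'}$ over the matched pairs and of $\ip ey$ over the unmatched, or \emph{free}, legs. The \emph{outgoing} legs of a set of vertices are those of its legs which are not matched inside the set. We say that a series is the sum of a class of diagrams if each of its mixed derivatives is the sum of the values of the diagrams of this class on $[r]$.

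Wick's formula states that a joint cumulant of Wick products of Gaussian variables is the sum, over the connected perfect matchings with no pair inside a product, of the products of covariances~\cite{PT11}. Consequently:
\begin{itemize}
\item $W$ is the sum of the connected diagrams with at least one free leg;
\item $\chi$ is the sum of those among them whose free legs all lie on one vertex.
\end{itemize}
Both series have linear part $h$.

The value of a diagram is again a multiple of a product of linear forms. The chain rule therefore reads as follows. A derivative of a composition $Q\circ N$ is a sum over pairs made of a diagram and a partition of its vertices. Each block, with its outgoing legs seen as free, must be a diagram of $N$. Contracting the blocks must give a diagram of $Q$. The coefficients multiply.

\paragraph{Step 1: from $h$ to $\chi$.} This step is the classical removal of articulation vertices~\cite[Chapter~3]{HM13}. Given a connected diagram with a free leg, join all the free legs to a new vertex $o$. Call the diagram \emph{reduced} if no vertex separates another vertex from $o$. Every such diagram has a unique partition into diagrams of $\chi$ whose contraction is reduced. Namely, there is one block for each vertex $v$ which no other vertex separates from $o$. This block consists of $v$ and of the vertices that $v$ separates from $o$. By the chain rule, $W$, as a series in $\chi$, is the sum of the reduced connected diagrams.

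Color each free leg with $1$ or $2$, and evaluate it at $y_1$ or $y_2$ accordingly. We have
\[
R=e^{\ip{y_1}{y_2}}R_0,\qquad R_0=\exp\big(W(y_1+y_2)-W(y_1)-W(y_2)\big).
\]
As a series in $\chi$, $R_0$ is the sum of the colored diagrams whose components are reduced and use both colors. All its coefficients are thus $0$ or $1$.

\paragraph{Step 2: from $\chi$ to $\psi$.} Let $\psi_s=W_s$ for $s$ low and $\psi_s=\chi_s$ for $s$ high. Then $\psi=\chi+N(\chi)$, where $N$ is the sum of the reduced connected diagrams with at least two vertices and at most $p$ free legs. Substitute $\chi=\psi-N(\chi)$ repeatedly in $R_0$. The coefficient of a colored diagram becomes a sum of terms in $\{0,\pm1\}$, indexed by \emph{laminar} families of sets of vertices (any two sets are nested or disjoint). A family contributes only if each of its sets is connected, has at least two vertices, and has at most $p$ outgoing legs.

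We claim that a diagram with $r$ vertices and at most $S$ legs has at most $2^{S+(p+2)r}$ such families. Add the singletons to the family. This gives a forest with fewer than $2r$ nodes, fewer than $r$ of which are not singletons. We rebuild this forest from a string of bits with a recursive routine $\mathrm{Climb}(v)$.

The routine starts at the node $\{v\}$. At a node $B$ it reads one bit. If the bit is $0$, it returns $B$. If the bit is $1$, it builds the parent of $B$ and moves there. To build the parent, it starts from the list $(B)$ and scans the outgoing legs of the nodes in the list, reading one bit for each. A bit $1$ signals that the leg leads to a vertex $v'$ of the parent which lies in no node of the list. The routine then calls $\mathrm{Climb}(v')$, with bits chosen so that this call returns the child containing $v'$, and appends that child to the list. Since the parent is connected, all its children are found.

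The trees of the forest are obtained by calling $\mathrm{Climb}$ on the smallest vertex not yet visited. Each node is built once. It uses one bit, plus at most one bit for each outgoing leg. The string has length at most $2r+S+pr$, which proves the claim.

\paragraph{Step 3: from $\psi$ to $\phi$.} The high parts of $\psi$ and $\phi$ agree, and the low part of $\psi$ is the low part of $\log(1+\phi)$. This last substitution sums over the partitions of $[r]$ in which each block $B$ with $|B|\geq2$ satisfies $\sum_{j\in B}s_j\leq p$. A partition has weight $\pm\prod_B(|B|-1)!$, and its blocks are merged into single vertices.

Such a block has $\sum_{j\in B}(p-s_j)\geq p(|B|-1)\geq2(|B|-1)$. Hence $\sum_B(|B|-1)\leq i_0:=\frac12\sum_{s_j\text{ low}}(p-s_j)$. The absolute weights count the permutations of $[r]$ whose cycles are the blocks. At most $\binom rir^i$ permutations have $r-i$ cycles. So the total weight is at most $2^rS^{i_0}$. As a series in $\phi$, $R_0$ therefore has coefficients bounded in absolute value by
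\[
\Theta:=2^{S+(p+3)r}S^{i_0}.
\]

\paragraph{Step 4: the norm.} Replace the colors by two more vertices, with $a_1$ and $a_2$ legs. A colored diagram, together with the term $\ip{y_1}{y_2}^j/j!$ of the exponential, corresponds to $a_1!\,a_2!/j!$ perfect matchings $\pi$ of the $S$ legs. The tensor of $h^{(j)}$ is $s_j!$ times the symmetrization of $\bigotimes_le_{jl}$, and our coefficients are invariant under permutations of the legs of a vertex. Taylor's formula thus gives the announced expansion, with
\[
\Gamma_\omega=\sum_\pi c(\pi)\,\delta_\pi,\qquad |c(\pi)|\leq\Theta,
\]
where $\delta_\pi$ is the product of the Kronecker symbols along $\pi$. The $\delta_\pi$ have nonnegative entries and sum to $\E g^{\otimes S}$. For even $S$ and an independent copy $g'$ of $g$, we conclude that
\[
\|\Gamma_\omega\|^2\leq\Theta^2\,\E\ip g{g'}^S=\Theta^2\,(S-1)!!\ d(d+2)\cdots(d+S-2)\leq\Theta^2\big(S(d+S)\big)^{S/2}.
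\]
For odd $S$, $\Gamma_\omega=0$. \qed

\section{Proofs for the Kikuchi matrix}\label{app:kikuchi}

\subsection{Two tools}

For a fixed Hermitian matrix $A$ and a random one $X$, we have $\E\,\mathrm{tr}\,e^{A+X}\leq\mathrm{tr}\,e^{A+\log\E e^X}$~\cite[Corollary~3.3]{Tro12}. Let $\Upsilon(z)=e^{|z|}-1-|z|$, so that $\log\E e^X\preceq\E X+\E\Upsilon(X)$. Consider independent Hermitian matrices $Z_i$ of size $N$, and $\beta>0$. Iterating the inequality and applying Markov's inequality shows that, with probability at least $1-2e^{-\ell}$,
\begin{equation}\label{eq:master}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|\leq\frac1\beta\Big(\log N+\ell+\Big\|\sum_i\E\Upsilon(\beta Z_i)\Big\|\Big).
\end{equation}
We will always have $\log N\leq C\ell L$. If $\|Z_i\|\leq B$, then~\eqref{eq:master} gives the Bernstein and Chernoff bounds
\begin{align}
\Big\|\sum_i(Z_i-\E Z_i)\Big\|&\leq C\Big(\ell L\,\Big\|\sum_i\E Z_i^2\Big\|\Big)^{1/2}+CB\ell L,\label{eq:bern}\\
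\Big\|\sum_iZ_i\Big\|&\leq2\Big\|\sum_i\E Z_i\Big\|+CB\ell L\qquad\text{if }Z_i\succeq0.\label{eq:cher}
\end{align}

Next, $\cS$ is an irreducible representation of the unitary group. By Schur's lemma, for $v$ uniform on the sphere, $\E\one\{N_v=j\}=\Pp[\nu=j]\,I$ for some random integer $\nu$. The range of $\one\{N_v\geq j\}$ is isomorphic to the space of symmetric tensors of order $\ell-j$. Therefore
\begin{equation}\label{eq:nu}
\Pp[\nu\geq j]=\prod_{i<j}\frac{\ell-i}{d'+\ell-1-i}\leq\alpha^j,\qquad \E\nu=\alpha,\qquad \log\dim\cS\leq\ell\log\frac{2e}\alpha .
\end{equation}
By independence, $\E\varphi(N_{k,1},\ldots,N_{k,b})=\E\varphi(\nu_1,\ldots,\nu_b)\,I$ for every function $\varphi$, where the $\nu_c$ are independent copies of $\nu$.

\subsection{Proof of Lemma~\ref{lem:structure}}

For $j\in\{0,\ldots,\ell\}^b$, write $|j|=\sum_cj_c$ and $\varphi(j)=\one\{|j|\leq\delta b\ell\}\prod_c(j_c/\ell)$. Then $H-H_\delta=\sum_k\lambda_k\varphi(N_{k,1},\ldots,N_{k,b})$. Let $\lambda=\max_k\lambda_k$, and apply~\eqref{eq:master} with $\beta\lambda=\delta^{-1}b\ell\log(1/(2\alpha))$. Since $b\geq2$, we have $\varphi(j)\leq(|j|/(b\ell))^2$. For $|j|\leq\delta b\ell$, it follows that
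\[
\beta\lambda\varphi(j)\leq|j|\,\log\Big(\frac1{2\alpha}\Big)\frac{|j|}{\delta b\ell}\leq|j|\log\frac1{2\alpha}.
\]
If $|j|\leq\delta\ell/L$, the middle expression is at most $|j|$, and we use $\Upsilon(z)\leq z^2e^z$. Otherwise we use $\Upsilon(z)\leq e^z$. By~\eqref{eq:nu},
\[
\E\Upsilon\big(\beta\lambda\varphi(\nu_1,\ldots,\nu_b)\big)\leq(\beta\lambda)^2\Big(\sum_{i\geq1}\frac{i^2(e\alpha)^i}{\ell^2}\Big)^b+(\ell+1)^b2^{-\delta\ell/L}\leq\frac{C\ell^2L^2}{(d\ell)^b}+\frac1K .
\]
By~\eqref{eq:par} and $b\geq q/2$, the sum of these terms over $k$ is $o(\ell)$. As $\alpha\to0$, the right-hand side of~\eqref{eq:master} is at most
\[
\lambda\delta\ \frac{b\log(2e/\alpha)+2}{b\log(1/(2\alpha))}=\delta+o(1).
\]
Finally, $\E[H-H_\delta]=\overline{\mathrm{tr}}(H-H_\delta)I$, and $\overline{\mathrm{tr}}(H_\delta)\leq2K(\ell+1)^b\alpha^{\delta b\ell}=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}

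\paragraph{Step 1: truncation.} Let $O(y)=\|y\|^2N_y/\ell$, the average of $yy^*$ over the slots, and
\[
\widetilde O(y)=O(y)\,\one\{N_y\leq L\}\,\one\{d'\leq\|y\|^2\leq3d'\}.
\]
Thus $\|\widetilde O(y)\|\leq3L/\alpha$. Let $y=\pm\theta+\zeta$ be a block of an observation, and let $\E_\zeta$ be the expectation over the noise. Each coordinate of $\zeta$ has variance $2$, so $\E_\zeta O(y)=O(\theta)+2I$.

The truncation has a negligible effect on this mean. For a unit symmetric tensor $w$ of order $j$, the homogeneous parts of $\ip w{y^{\otimes j}}$ in $\zeta$ are orthogonal. Hence
\[
\E_\zeta|\ip w{y^{\otimes j}}|^2\leq\sum_i\binom ji^2i!\,2^i\|\theta\|^{2(j-i)}\leq(\Delta^2+2j)^j .
\]
Now $\one\{N_y\geq j\}\preceq\binom{N_y}j$, and $\|y\|^{2j}\binom{N_y}j$ is the sum of $(yy^*)^{\otimes j}$ over the sets of $j$ slots. For $j=\lceil L\rceil$, we get
\[
\big\|\E_\zeta\one\{N_y\geq j\}\one\{\|y\|^2\geq d'\}\big\|\leq\binom\ell j\Big(\frac{\Delta^2+2j}{d'}\Big)^j\leq(C\alpha\Delta^2)^j\leq(CL^{-4})^L .
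\]
Moreover, $\|y\|^2\notin[d',3d']$ has probability at most $e^{-cd}$, and $d\geq L^4$. Since $\|O(y)\|\leq\|y\|^2$, the bias $\|\E_\zeta[O(y)-\widetilde O(y)]\|$ is smaller than any fixed power of $1/n$.

\paragraph{Step 2: the sampling error.} On the first $t$ registers, define
\[
A_i=\frac K{n\sigma^t}\bigotimes_{c\leq t}\big(\widetilde O(Y_{i,c})-2I\big),\qquad \bar A_k=\sum_{i:\,k_i=k}A_i,\qquad P_k=\frac{Kn_k}{n\sigma^t}\bigotimes_{c\leq t}O(\theta_{k,c}),\qquad E_k=\bar A_k-P_k .
\]
By Step~1, $\E_\zeta E_k$ is negligible. Put $\mu=(K^2/n)(d/(\ell\Delta^4))^t$. By~\eqref{eq:par}, we have $\mu\ell\leq L^{-C_0}$ and $\|A_i\|\leq L^C\mu\Delta^{2t}/K\leq L^C\mu/\ell$. Since $(\widetilde O-2I)^2\preceq(3L/\alpha)O+4I$,
\[
\sum_i\E_\zeta A_i^2\preceq\frac{L^C\mu}K\sum_kV_k,\qquad V_k=\prod_{c\leq t}\Big(I+\frac{\Delta^2N_{k,c}}\ell\Big).
\]
The $V_k$ are independent, with $\E V_k\preceq CI$ and $\|V_k\|\leq C\Delta^{2t}$. By~\eqref{eq:cher} and~\eqref{eq:par}, whp $\|\sum_kV_k\|\leq CKL$. Hence $\|\sum_i\E_\zeta A_i^2\|\leq L^C\mu$.

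Let $G_1,\ldots,G_K$ be Hermitian matrices of size at most $e^{C\ell L}$ and norm at most $3$, independent of the noise in the first $t$ blocks. Apply~\eqref{eq:bern} to the $A_i\otimes G_{k_i}$ and~\eqref{eq:cher} to the $A_i^2$, conditionally on the centers and the $G_k$. For $C_0$ large enough, whp
\begin{equation}\label{eq:noise}
\Big\|\sum_kE_k\otimes G_k\Big\|\leq L^{C-C_0/2}=o(1),\qquad \Big\|\sum_iA_i^2\Big\|\leq L^C\mu .
\end{equation}
If $q$ is even, take $\widehat H=\sum_iA_i$ and $H=\sum_kP_k$. The lemma is then~\eqref{eq:noise} with $G_k=1$.

\paragraph{Step 3: odd orders.} These occur only in the plain model. Define $A'_i,\bar A'_k,P'_k,E'_k$ in the same way from the blocks $t+1,\ldots,2t$ of $Y$, and let $H=\sum_kP_k\otimes P'_k$.

Apply~\eqref{eq:noise} with $G_k=e_0e_k^*+e_ke_0^*$, where $e_0,\ldots,e_K$ is the standard basis of $\mathbb C^{K+1}$. This gives $\|\sum_kE_k^2\|=o(1)$, and likewise for the $E'_k$. In particular, $\|\bar A'_k\|\leq3$. Two more applications of~\eqref{eq:noise} show that
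\[
\sum_k\bar A_k\otimes\bar A'_k-H=\sum_kE_k\otimes\bar A'_k+\sum_kP_k\otimes E'_k
\]
has norm $o(1)$. To estimate $\sum_k\bar A_k\otimes\bar A'_k$, we use the coordinates $j\in J$. Set
\[
X_j=\tau^{-1/2}\sum_iY_{ij}A_i=\sum_kg_{kj}\bar A_k+\tau^{-1/2}\sum_i\xi_{ij}A_i,
\]
define $X'_j$ similarly, and let
\[
\widehat H=\frac1{d'}\sum_{j\in J}X_j\otimes X'_j-\frac1\tau\sum_iA_i\otimes A'_i .
\]
Conditionally on the $b$ blocks, the pairs $(X_j,X'_j)$ are independent and Gaussian, and $\widehat H$ has mean $\sum_k\bar A_k\otimes\bar A'_k$.

We bound its fluctuations. First, apply~\eqref{eq:master} with $\beta=\ell$ to the operators $\varphi(N_{k,1},\ldots,N_{k,t})$, where $\varphi(j)=\prod_{c\leq t}(j_c/\ell)^2$. Since $\ell\varphi(j)\leq j_1$ and $\Upsilon(z)\leq ze^z$, Equation~\eqref{eq:nu} gives $\|\sum_kP_k^2\|\leq CK(d\ell)^{-t}+CL$ whp. With~\eqref{eq:noise}, \eqref{eq:par} and $q=2t+1$, the conditional second moment of $X_j$ satisfies
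\[
\|\E X_j^2\|\leq\frac{CK}{(d\ell)^t}+CL+\frac{L^C\mu}\tau\leq\Sigma:=CL+L^{C-C_0}\sqrt{d/\ell}.
\]
The same bound holds for $X'_j$.

Write $X_j=\sum_a\gamma_aB_a$ with independent standard Gaussian $\gamma_a$. By Wick's formula, $\E X_j^{2r}$ is a sum over $(2r-1)!!$ pairings. Each term is a product of $2r$ row or column operators $(B_a)_a$, of norm at most $\sqrt\Sigma$, and of permutations of the auxiliary indices. So $\|\E X_j^{2r}\|\leq r!\,(2\Sigma)^r$. Since
\[
2\,|X_j\otimes X'_j|^r\preceq X_j^{2r}\otimes I+I\otimes (X'_j)^{2r},
\]
we get $\|\E\Upsilon(\beta X_j\otimes X'_j)\|\leq8\beta^2\Sigma^2$ whenever $\beta\Sigma\leq1/4$. Apply~\eqref{eq:master} with $\beta\Sigma=\sqrt{\ell L/d'}$. Whp, $\widehat H$ is within $C\Sigma\sqrt{\ell L/d}$ of its conditional mean. This is $o(1)$, because $d\geq\ell L^4$ and $C_0$ is large. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

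First draw the Gaussian vectors with the tilted covariance $V=I+\frac12vv^*$. Write $a_v=\ip va$ and $a_\perp=a-a_vv$. Let $(\pi_j)$ be the spectral measure of $\ell I-N_v$ in $\psi$. For any matrix $B$, we have $\E\ip a{Ba}=\ip\psi{(V^{\otimes(\ell-1)}\otimes B)\psi}$. By symmetry of $\psi$,
\[
\frac{\E\|a_\perp\|^2}{\frac32\E|a_v|^2+\E\|a_\perp\|^2}=\sum_j\tilde\pi_j\frac j\ell,\qquad\text{where }\ \tilde\pi_j=\frac{\pi_j(2/3)^j}{z},\quad z=\sum_j\pi_j(2/3)^j .
\]
By assumption, $z\geq(2/3)^{2\epsilon\ell}$. Jensen's inequality gives $(3/2)^{\sum_jj\tilde\pi_j}\leq1/z$, so the ratio above is at most $2\epsilon$. Hence $\E\|a_\perp\|^2\leq4\epsilon\,\E|a_v|^2$.

Let $\mathcal G$ be the event $\{\|a_\perp\|^2<8\epsilon|a_v|^2\}$, on which the conclusion holds. The last bound gives $\E[|a_v|^2\one_{\mathcal G}]\geq\frac12\E|a_v|^2$. A complex Gaussian variable has $\E|\cdot|^4=2(\E|\cdot|^2)^2$. As $a_v$ is multilinear in $\ell-1$ independent complex Gaussian vectors, Minkowski's inequality yields $\E|a_v|^4\leq2^{\ell-1}(\E|a_v|^2)^2$. By the Cauchy--Schwarz inequality, $\mathcal G$ has tilted probability at least $2^{-\ell-1}$.

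The density of the tilted law with respect to the standard one has second moment $(4/3)^{\ell-1}$. By the Cauchy--Schwarz inequality again, $\mathcal G$ has probability at least $4^{-\ell-1}(3/4)^\ell\geq6^{-\ell}/4$ under the standard law. \qed

\end{document}
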